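# THE EXPONENTIAL COST OF GREEDY SEARCH IN GAUSSIAN COMPRESSED SENSING; A SHARP BARRIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order in the exponent, how much work a greedy search needs to find the random support of an $s$-sparse vector in $\mathbb R^n$ from $m\sim2\alpha s\log(n/s)$ Gaussian measurements, as $s\to\infty$ and $n/s\to\infty$. A greedy search is any procedure that grows working sets one index at a time, to size at most $s(n/s)^{o(1)}$, and still produces a given working set when columns outside it are deleted. It may branch, restart and use arbitrary selection rules. For every amplitude profile and noise level, the least number of working sets is $\exp(\Delta+o(s\log(n/s)))$, where $\Delta$ is the largest rise of an explicit potential. For the worst noiseless signals and $\alpha<1$, this number is $(n/s)^{(1-\alpha+\alpha\log\alpha+o(1))s}$, and an explicit algorithm recovers the signal in that time. For $\alpha>1$ and noiseless data, the greedy coordinate descent of Li and Osher, with a large enough penalty parameter, reaches any fixed relative accuracy in $O(s)$ updates.

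## 1. Introduction

We study the recovery of a vector $x\in\mathbb R^n$ with $s$ nonzero entries from

$$f=Ax+\sigma w. \tag{1}$$

Here $A$ is an $m\times n$ matrix with columns $a_j$, $\sigma\ge0$, and $w$ is a standard Gaussian vector independent of $A$. Except in Lemma 2.2 and §2.4, the entries of $A$ are independent $N(0,1)$. Limits are taken in the regime

$$s\to\infty,\qquad L:=\log(n/s)\to\infty,\qquad \frac{m}{2sL}\to\alpha\in(0,\infty). \tag{2}$$

For $\sigma=0$ there are two standard approaches. Minimizing $\|u\|_1$ subject to $Au=f$ succeeds for $\alpha>1$ and fails for $\alpha<1$ [1, 9]. Greedy selection builds up the support one index at a time and is often cheaper [19, 21]. Li and Osher [16] combined the two by minimizing

$$\|u\|_1+\lambda\|Au-f\|_2^2 \tag{3}$$

with coordinate descent, always updating the coordinate that would move farthest. They found that the sweep pattern matters greatly and that the number of updates grows linearly with $s$. They also noted that only the columns of $A^\top A$ belonging to updated coordinates need to be computed.

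This raises the question of how much *any* sweep pattern can achieve. Exhaustive search recovers a fixed $x$ from $s+1$ noiseless measurements, so there is much room below $\alpha=1$. Can a better selection rule exploit it, perhaps with restarts or backtracking, and at what cost? We answer this for all greedy searches at once.

**1.1. Greedy search and its cost.** A greedy search, defined in §2.1, produces working sets of indices, called *nodes*. Its *size* $N$ bounds the number of nodes, and its *depth* $K$ bounds their cardinality.

Let $\xi_1,\dots,\xi_s$ be the nonzero entries of $x$, ordered so that $|\xi_1|\ge\dots\ge|\xi_s|$. For $0\le k\le s$ put

$$T_k=\sigma^2+\sum_{i>k}\xi_i^2,\qquad \Phi(k)=kL+\frac m2\log T_k .$$

The *barrier* of the problem is

$$\Delta=\max\{\Phi(k')-\Phi(k):\ 0\le k\le k'\le s,\ T_{k'}>0\}. \tag{4}$$

Suppose that (2) holds and the support is uniformly random. We prove the following, with probability tending to one.

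- For fixed $\varepsilon>0$, a greedy search of depth $s(n/s)^{o(1)}$ and size at most $e^{\Delta-\varepsilon sL}$ has no node containing the support (Theorem 2.4).
- An explicit greedy search of depth $s$ and size $e^{\Delta+o(sL)}$ has the support as a node. If $\sigma=0$, it yields $x$ in $e^{\Delta+o(sL)}$ operations (Theorem 3.1).
- If $\sigma=0$ and $\alpha>1$, the method of [16] reaches relative accuracy $\varepsilon$, up to a bias $O(\sqrt s/\lambda)$, in $O(s\log(1/\varepsilon))$ updates. Here $\varepsilon$ may be fixed or as small as $\exp(-(n/s)^\eta)$, for some $\eta>0$ (Theorem 3.2).

For $\sigma=0$ the barrier is largest for signals with equal magnitudes. It then equals $(\mathcal E(\alpha)+o(1))sL$, where

$$\mathcal E(\alpha)=1-\alpha+\alpha\log\alpha\quad(\alpha<1),\qquad \mathcal E(\alpha)=0\quad(\alpha\ge1). \tag{5}$$

So on the worst signals, no greedy search of depth $s(n/s)^{o(1)}$ and size $e^{o(sL)}$ improves on the threshold of $\ell^1$ minimization. Plain coordinate descent already attains that threshold.

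**1.2. Outline.** In §2 we define greedy search and prove the lower bound. For binary signals, §2.4 extends it to other matrices, including the uniform ones tested in [16]. The matching algorithms are in §3. We compare with earlier work in §4 and conclude in §5.

## 2. A lower bound for greedy search

**2.1. The model.** In this section the values $\xi_i$ are fixed and $x_{\pi(i)}=\xi_i$, where $\pi:[s]\to[n]$ is a uniformly random injection independent of $A$ and $w$. We call $i$ the *rank* of the index $\pi(i)$, and write $S$ for the support. For a method that commutes with relabeling of the columns, our bounds hold for each fixed $x$.

An *input* consists of $f$ and an indexed family of columns $(a_j)_{j\in U}$, where $U\subset[n]$.

**Definition 2.1.** A *greedy search of depth $K$ and size $N$* assigns to each input a family $\mathcal N(U)$ of at most $N$ subsets of $U$, each with at most $K$ elements, such that:

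- **(G1)** every nonempty $M\in\mathcal N(U)$ contains an index $j$ with $M\setminus\{j\}\in\mathcal N(U)$;
- **(G2)** if $M\in\mathcal N(U)$ and $M\subset U'\subset U$, then $M\in\mathcal N(U')$, with $f$ and the remaining columns unchanged.

The assignment is measurable. It may depend on $n$, $\sigma$, the values $\xi_i$ and an independent random seed. The nodes of the search are the members of $\mathcal N([n])$.

There is no limit on the computation used to choose the next index. The following examples satisfy the definition, with ties broken in a fixed order.

*Coordinate descent.* Run the method of [16] from zero, with any of its three greedy rules and any $\lambda$. Take as nodes the successive sets of coordinates updated so far, and stop before a $(K+1)$st coordinate enters. Deleting a column that has not yet been chosen changes none of the earlier choices. It also leaves the earlier stopping tests and Bregman updates unchanged. So the whole algorithm is a greedy search of size $K+1$.

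*Other single runs.* The same argument applies to matching pursuit, its orthogonal variants and the lasso homotopy. It applies to CoSaMP and to iterative hard or soft thresholding if each batch of new indices is entered in decreasing order of score. Step sizes and thresholds must be fixed or computed from $f$ and the current node. A node always records every index used so far, including those later dropped.

*Branching.* A union of greedy searches is a greedy search, and the sizes add. This covers restarts and enumeration of initial guesses. One may also follow the best few candidates at each node, as in [15]. Best-first search, stopped after $N$ expansions, is covered when the priority of a node depends only on $f$ and its own columns. In that case deleting columns removes subtrees and preserves the order in which the other nodes are expanded.

**2.2. Deleting the unused columns.** The difficulty in a lower bound is that every choice depends on $f$, and $f$ depends on all the support columns. We stop a branch when it has found exactly $\ell$ of the smaller coefficients and delete the columns of the others. What remains can be compared with a model in which success is pure luck.

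Fix $k\ge0$ and $\ell\ge1$ with $k+\ell\le s$, and set

$$\Lambda=\ell\log\frac{n-s}{K}-\log N,\qquad y=f-\sum_{i\le k}\xi_ia_{\pi(i)} .$$

Let $\mathcal F$ be the event that some node contains at least $\ell$ support indices of rank greater than $k$. For an $\ell$-element set $R\subset\{k+1,\dots,s\}$, consider the joint law of $y$ and $(a_{\pi(i)})_{i\in R}$. Let $\Gamma_R$ be its density with respect to the product of these two marginals.

**Lemma 2.2.** *Suppose that the columns of $A$ are independent and identically distributed, and that the densities $\Gamma_R$ exist. Then for every greedy search and every $t>0$,*

$$\mathbb P(\mathcal F)\le e^{-\Lambda t/(1+t)}\sum_R\big(\mathbb E\,\Gamma_R^{\,t}\big)^{1/(1+t)} .$$

*Proof.* Condition on the seed. Let $U_R$ be $[n]$ with the indices $\pi(i)$, for $i>k$ and $i\notin R$, removed. Let $\mathcal F_R$ be the event that some member of $\mathcal N(U_R)$ contains $\pi(R)$.

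Suppose $\mathcal F$ occurs. By (G1), some node $M$ contains exactly $\ell$ support indices of rank greater than $k$. Call their set of ranks $R$. Then $M\subset U_R$, so $M\in\mathcal N(U_R)$ by (G2). Hence $\mathcal F\subset\bigcup_R\mathcal F_R$.

The event $\mathcal F_R$ is determined by four independent objects: the injection $\pi$, the columns of rank at most $k$, the columns outside the support, and the pair $\big(y,(a_{\pi(i)})_{i\in R}\big)$. The deleted columns enter only through $y$. Define $\mathbb Q$ by replacing the law of this pair by the product of its marginals. Then $d\mathbb P/d\mathbb Q=\Gamma_R$.

Under $\mathbb Q$, condition on $y$, on the columns of rank at most $k$, and on the values of $\pi$ outside $R$. There remain $n-s+\ell$ positions. The columns in these positions are independent and identically distributed, wherever $\pi(R)$ lies. Condition on them too. The input to the search is now fixed, while $\pi(R)$ is a uniformly random $\ell$-subset of those positions. Therefore

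$$\mathbb Q(\mathcal F_R)\le N\binom K\ell\Big/\binom{n-s+\ell}{\ell}\le N\Big(\frac K{n-s}\Big)^{\ell}=e^{-\Lambda}.$$

Hölder's inequality gives

$$\mathbb P(\mathcal F_R)=\mathbb E_{\mathbb Q}\big[\Gamma_R\mathbf 1_{\mathcal F_R}\big]\le\big(\mathbb E_{\mathbb Q}\Gamma_R^{1+t}\big)^{1/(1+t)}e^{-\Lambda t/(1+t)} .$$

Since $\mathbb E_{\mathbb Q}\Gamma_R^{1+t}=\mathbb E\,\Gamma_R^t$, summing over $R$ finishes the proof. □

For Gaussian matrices this gives a bound valid for all finite $m$, $n$ and $s$.

**Theorem 2.3.** *Let $A$ be Gaussian, suppose $T_{k+\ell}>0$, and put $I=\frac m2\log(T_k/T_{k+\ell})$. If $I\le\theta^2\Lambda$ for some $\theta\in[\frac12,1)$, then every greedy search of depth $K$ and size $N$ satisfies*

$$\mathbb P(\mathcal F)\le\binom s\ell e^{-(1-\theta)^2\Lambda}.$$

*Proof.* Fix $R$ and let $\rho^2=\sum_{i\in R}\xi_i^2/T_k$. The ordering of the $\xi_i$ gives $1-\rho^2\ge T_{k+\ell}/T_k$.

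An entry of $y/\sqrt{T_k}$ has the form $Y=\rho Z+\sqrt{1-\rho^2}\,W$. Here $Z$ and $W$ are independent standard normals, $Z$ is a function of the columns in $\pi(R)$, and $W$ is independent of those columns. So $\Gamma_R$ is a product of $m$ independent copies of

$$(1-\rho^2)^{-1/2}\exp\big((Y^2-W^2)/2\big).$$

As a quadratic form in $(Z,W)$, $Y^2-W^2$ has trace $0$ and determinant $-\rho^2$. Its eigenvalues are therefore $\pm\rho$. For $0<t\le1$ we have $(1-\rho^2)^{t^2}\le1-t^2\rho^2$, and so

$$\mathbb E\,\Gamma_R^t=(1-\rho^2)^{-tm/2}(1-t^2\rho^2)^{-m/2}\le e^{t(1+t)I}. \tag{6}$$

Take $t=1/\theta-1$ in Lemma 2.2. Each of the at most $\binom s\ell$ terms is bounded by $\exp(tI-(1-\theta)\Lambda)\le\exp(-(1-\theta)^2\Lambda)$. □

In the regime (2) we use the theorem in the following form:

$$I=O(sL)\ \text{ and }\ \Lambda\ge I+\delta sL\ \text{ for a fixed }\delta>0\quad\Longrightarrow\quad\mathbb P(\mathcal F)\to0. \tag{7}$$

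Indeed, the theorem then applies with a fixed $\theta$, which we may take in $(\frac35,1)$. The resulting bound is $2^se^{-\Omega(sL)}$.

**2.3. The barrier.**

**Theorem 2.4.** *Assume (2), let $A$ be Gaussian, and fix $\varepsilon>0$. Consider a greedy search with $K\le s(n/s)^{o(1)}$ and $0\le\log N\le\Delta-\varepsilon sL$. With probability tending to one, none of its nodes contains $S$.*

*Proof.* Let $k$ and $k'=k+\ell$ attain the maximum in (4). Since $\Delta>0$, we have $\ell\ge1$. Also $\Delta=\ell L-I$, so $I\le sL$. The assumption on $K$ gives

$$\Lambda\ge\ell L-o(sL)-\Delta+\varepsilon sL=I+(\varepsilon-o(1))sL .$$

A node containing $S$ would cause $\mathcal F$ to occur, so (7) applies. □

We now evaluate $\Delta$ for $\sigma=0$. The ordering of the entries gives $T_{k'}/T_k\le(s-k')/(s-k)$, with equality when all magnitudes agree. Such signals therefore maximize $\Delta$. For them,

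$$\Phi(k)-\Phi(0)=kL+\tfrac m2\log(1-k/s)$$

is concave in $k$. Hence $\Delta/(sL)$ tends to $\max_{0\le t<1}\{t+\alpha\log(1-t)\}$, which is $\mathcal E(\alpha)$. For these signals the failure is stronger than missing a few indices.

**Corollary 2.5.** *Assume (2) with $\alpha<1$. Let $A$ be Gaussian, $\sigma=0$ and $|\xi_1|=\dots=|\xi_s|$. Each of the following holds with probability tending to one.*

1. *If $K\le s(n/s)^{o(1)}$ and $\log N\le(\mathcal E(\alpha)-\varepsilon)sL$ for a fixed $\varepsilon>0$, then no node contains $(1-\alpha)s$ or more support indices.*
2. *If $K\le s(n/s)^\kappa$ for a fixed $\kappa<1-\alpha$, and $\log N=o(sL)$, then every node contains $o(s)$ support indices. In particular, every $u$ supported on a node has $\|u-x\|_2\ge(1-o(1))\|x\|_2$.*

*Proof.* Take $k=0$ and $\ell=\lceil\gamma s\rceil$ with fixed $\gamma\in(0,1)$. Then $I=(-\alpha\log(1-\gamma)+o(1))sL$.

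For the first claim choose $\gamma=1-\alpha$. This gives $\Lambda\ge(-\alpha\log\alpha+\varepsilon-o(1))sL$.

For the second claim, $\Lambda\ge((1-\kappa)\gamma-o(1))sL$. Moreover $(1-\kappa)\gamma>-\alpha\log(1-\gamma)$ for every sufficiently small $\gamma$.

In both cases (7) applies. □

**Remark 1.** The depth exponent $1-\alpha$ in the second claim is sharp. Given $f$, the scores $\langle a_j,f\rangle/\|f\|_2$ are standard normal outside $S$. On $S$ they have variance at most $1$ and mean $\pm(1+o(1))\sqrt{2\alpha L}$. So for $1-\alpha<\kappa<1$, the $s(n/s)^\kappa$ scores of largest magnitude include all but $o(s)$ support indices.

**Remark 2.** Unequal magnitudes lower the barrier. The values $\xi_i=(s+1-i)/s$ model uniformly distributed amplitudes, as in [16]. For $\sigma=0$ they give a concave $\Phi$ with $T_{\lfloor ts\rfloor}/T_0\to(1-t)^3$. Hence $\Delta=(\mathcal E(3\alpha)+o(1))sL$, and the exponential cost sets in below $\alpha=1/3$.

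**2.4. Other matrices.** Several experiments in [16] use entries uniform on $[0,1]$. The barrier persists for such matrices.

**Proposition 2.6.** *Let $\xi_1=\dots=\xi_s=1$. Then Corollary 2.5 also holds when the entries of $A$ are independent samples from a fixed law with bounded density and finite variance.*

*Proof.* Keep the choices $k=0$ and $\ell=\lceil\gamma s\rceil$, and note that $t=1/\theta-1<2/3$. Let $q_j$ be the density of the standardized sum of $j$ entries. The local limit theorem for bounded densities with finite variance [17, Chapter VII] says that $q_j$ converges uniformly to the standard normal density.

The density $\Gamma_R$ is a product of $m$ independent copies of

$$G=\sqrt{\frac{s}{s-\ell}}\;\frac{q_{s-\ell}(W)}{q_s(Y)} .$$

Here $Y$ is the standardized sum of all $s$ support entries in a row, and $W$ is that of the $s-\ell$ entries with rank outside $R$. By the central and local limit theorems, $G$ converges in law to the corresponding Gaussian factor with $\rho^2=\gamma$.

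Choose $t<t'<2/3$. By Hölder's inequality,

$$\mathbb E\,G^{t'}\le C\int q_s^{1-t'}\le C\Big(\int(1+z^2)q_s(z)\,dz\Big)^{1-t'}\Big(\int(1+z^2)^{-(1-t')/t'}dz\Big)^{t'} ,$$

which is bounded. So $G^t$ is uniformly integrable, and its mean converges to the Gaussian value. Thus (6) holds with an extra factor $e^{o(m)}=e^{o(sL)}$, and this does not affect (7). □

## 3. Attaining the bound

**3.1. A search of optimal size.** Let $\Pi_M$ be the orthogonal projection onto the complement of the span of $\{a_j:j\in M\}$. The observable counterpart of $\Phi$ is

$$\Psi(M)=|M|L+\frac m2\log\|\Pi_Mf\|_2^2,\qquad\log0=-\infty .$$

Given a height $h\ge0$, call a set $M$ *admissible* if $|M|\le s$ and

$$\Psi(M)\le\Psi(M')+h\quad\text{for every }M'\subsetneq M .$$

**Algorithm** (*Search with bounded climb*):

1. Start with the single node $\varnothing$.
2. For $k=1,\dots,s$, list in lexicographic order the admissible sets obtained by adding one index to a node of cardinality $k-1$. These become nodes.
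3. Stop early if $N$ nodes have been listed.

Admissibility of $M$ depends only on $f$ and the columns in $M$. Deleting other columns can only move $M$ earlier in the list. So this is a greedy search of depth $s$.

**Theorem 3.1.** *Assume (2) and let $A$ be Gaussian. There is a constant $C=C(\alpha)$ such that, if*

$$h\ge\Delta+Cs\sqrt L\qquad\text{and}\qquad\log N\ge h+Cs\log L,$$

*then $S$ is a node with probability tending to one.*

*If $\sigma=0$, run the search without a size limit for $h=0,1,2,\dots$, until a node with $\Pi_Mf=0$ appears. With probability tending to one, least squares on that node returns $x$, and the total number of operations is at most $e^{\Delta+o(sL)}$.*

*Proof.* We first show that the support can be reached. For $J\subset S$ put $T(J)=\sigma^2+\sum_{j\in S\setminus J}x_j^2$. Then $\|\Pi_Jf\|_2^2$ is distributed as $T(J)\chi^2_{m-|J|}$. Apply the bound

$$\mathbb P\big(|\chi^2_\nu-\nu|\ge2\sqrt{\nu z}+2z\big)\le2e^{-z}$$

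from [4], with $z=2s$, to all $2^s$ subsets. Since $s/m\to0$ and $\sqrt{ms}=O(s\sqrt L)$, with probability tending to one

$$\Psi(J)=|J|L+\tfrac m2\log\big(mT(J)\big)+O(s\sqrt L)$$

simultaneously for all $J$ with $T(J)>0$.

Let $J_k$ consist of the indices of the $k$ largest entries. Every $J\subset J_k$ has $T(J)\ge T_{|J|}$. So if $T_k>0$,

$$\Psi(J_k)-\Psi(J)\le\Phi(k)-\Phi(|J|)+O(s\sqrt L)\le\Delta+O(s\sqrt L).$$

If $T_k=0$, then $\Psi(J_k)=-\infty$. Hence every set in the chain $J_0\subset\dots\subset J_s=S$ is admissible.

Next we count the admissible sets. At most $2^s$ of them lie in $S$. Write any other set with $|M|\le s$ as $M=J\cup B$, where $J=M\cap S$ and $b=|B|\ge1$. Put $\nu=m-|J|$.

The columns in $B$ are independent of $f$ and of the columns in $J$. Their images under $\Pi_J$ therefore span a uniformly random $b$-dimensional subspace of a $\nu$-dimensional space. Consequently $\|\Pi_Mf\|_2^2/\|\Pi_Jf\|_2^2$ has the law of $X/(X+Y)$, with independent $X\sim\chi^2_{\nu-b}$ and $Y\sim\chi^2_b$.

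For $0<z<1$, apply Markov's inequality to $\exp\big(v(\frac z{1-z}Y-X)\big)$ with $2v=(1-b/\nu)(1-z)/z$. This gives

$$\mathbb P\Big(\frac X{X+Y}\le z\Big)\le\Big(\frac\nu b\Big)^{b/2}\Big(\frac z{1-b/\nu}\Big)^{(\nu-b)/2}\le\Big(\frac{em}b\Big)^{b/2}z^{(m-s)/2}.$$

The final bound is trivially true for $z\ge1$.

Taking $M'=J$ in the definition of admissibility forces the ratio to be at most $z=e^{-2(bL-h)/m}$. So the expected number of admissible sets is at most

$$2^s+2^s\sum_{b=1}^s\Big(\frac{en}b\Big)^b\Big(\frac{em}b\Big)^{b/2}e^{-bL+h+s^2L/m}\le e^{h+O(s\log L)} .$$

Here we used $(en/b)^be^{-bL}=(es/b)^b\le e^s$, $(em/b)^{b/2}\le(em/s)^{s/2}$ and $s^2L/m=O(s)$. By Markov's inequality, for a large enough $C$ the size limit is not reached, with probability tending to one. This proves the first statement.

Now let $\sigma=0$. Almost surely $S$ is the only set of at most $s$ indices with $\Pi_Mf=0$, and its columns are linearly independent. The family of admissible sets increases with $h$, and the procedure stops by $h=\lceil\Delta+Cs\sqrt L\rceil=O(sL)$. Each node has at most $n$ extensions, and testing one takes at most $2^s$ least squares problems. The factor $n2^s\operatorname{poly}(m)$ is $e^{o(sL)}$, which gives the operation count. □

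Theorems 2.4 and 3.1 together show that the optimal size is $e^{\Delta+o(sL)}$, for every amplitude profile and every noise level.

**3.2. Coordinate descent above the threshold.** For $\alpha>1$ and $\sigma=0$ there is no barrier, and we show that a single run suffices. As in [16], normalize the columns. Put $\bar a_j=a_j/\|a_j\|_2$ and $\bar x_j=\|a_j\|_2x_j$, so that $f=\bar A\bar x$. Let $\mu=1/(2\lambda)$ and $\operatorname{shrink}(z,\mu)=\operatorname{sign}(z)\max(|z|-\mu,0)$.

**Algorithm** (*Greedy coordinate descent* [16]): Start from $u^0=0$ and repeat:

1. Compute $r^k=f-\bar Au^k$ and $c^k=\bar A^\top r^k$.
2. Set $d_j=\operatorname{shrink}(u^k_j+c^k_j,\mu)-u_j^k$ for every $j$.
3. Choose $j$ maximizing $|d_j|$, and set $u^{k+1}=u^k+d_je_j$.

The case $\lambda=\infty$ is matching pursuit.

**Theorem 3.2.** *Assume (2) with $\alpha>1$, and let $A$ be Gaussian and $\sigma=0$. There are $C,\eta>0$, depending only on $\alpha$, with the following property. Let the $s$-sparse vector $x$, the parameter $\lambda\in(0,\infty]$ and the accuracy $\varepsilon\in(0,1)$ be deterministic, with $\log(1/\varepsilon)\le(n/s)^\eta$. With probability tending to one, some iterate with $k\le4s\log(1/\varepsilon)+1$ satisfies*

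$$\|u^k-\bar x\|_2\le2\varepsilon\|\bar x\|_2+C\sqrt s/\lambda ,$$

*and up to that time only $o(s)$ coordinates outside $S$ have been updated.*

*Proof.* Choose $\gamma\in(0,\frac1{50})$ and $\eta\in(0,\frac12)$ with $(1-7\gamma)^2\alpha>1+2\eta$. Let $F_k$ be the set of coordinates outside $S$ updated in the first $k$ steps. Let $\tau$ be the first $k$ at which one of the following occurs:

- (a) $\|r^k\|_2\le\max\{\varepsilon\|f\|_2,\ \mu\sqrt s/\gamma\}$;
- (b) $|F_k|>\gamma^2s/20$;
- (c) $\bar A_{S\cup F_k}$ has a singular value outside $[1-\gamma,1+\gamma]$.

*Step 1: conditioning.* The singular values of an $m\times p$ Gaussian matrix with $p\le m$ lie within $\sqrt p+z$ of $\sqrt m$, except with probability $2e^{-z^2/2}$ [8]. Take $z=\gamma\sqrt m/4$, so that $z^2/2\ge\gamma^2sL/16$ for large $s$. There are at most $\exp((\gamma^2/20+o(1))sL)$ sets $F$ with $|F|\le\gamma^2s/20$.

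With probability tending to one, all the matrices $A_{S\cup F}/\sqrt m$ therefore have singular values, and hence column norms, in $[1-\gamma/3,1+\gamma/3]$. On this event (c) cannot occur unless (b) does.

*Step 2: decrease.* Let $k<\tau$ and $g_k=\|c^k\|_\infty$. Since

$$\|r^k\|_2^2=\langle c^k,\bar x-u^k\rangle\le g_k\sqrt{(1+\gamma)s}\;\frac{\|r^k\|_2}{1-\gamma},$$

we have $g_k\ge(1-2\gamma)\|r^k\|_2/\sqrt s$. As (a) fails, $\mu\le2\gamma g_k$. Also $|d_j-c_j^k|\le\mu$ for every $j$. So the chosen coordinate satisfies

$$|c_j^k|\ge g_k-2\mu\ge(1-4\gamma)g_k\ge(1-6\gamma)\frac{\|r^k\|_2}{\sqrt s}, \tag{8}$$

and

$$\|r^k\|_2^2-\|r^{k+1}\|_2^2=(c_j^k)^2-(d_j-c_j^k)^2\ge\tfrac34g_k^2\ge\frac{\|r^k\|_2^2}{2s}. \tag{9}$$

It follows that $\tau\le4s\log(1/\varepsilon)+1$.

*Step 3: regularity of the residual path.* Let $k<l<\tau$ and $D=\|r^k\|_2^2-\|r^l\|_2^2$. Choose $p\in[k,l)$ minimizing $g_p$. By (9), $(l-k)g_p^2\le2D$.

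For $i\in\{k,l\}$, the vector $v=u^p-u^i$ has at most $l-k$ nonzero entries, all in $S\cup F_l$. Since $r^i=r^p+\bar Av$,

$$\|\bar Av\|_2^2=\|r^i\|_2^2-\|r^p\|_2^2-2\langle c^p,v\rangle\le D+2g_p\sqrt{l-k}\,\|v\|_2\le D+3\sqrt D\,\|\bar Av\|_2 .$$

Thus $\|\bar Av\|_2\le4\sqrt D$, and so $\|r^k-r^l\|_2\le8\sqrt D$.

Put $\hat r^k=r^k/\|r^k\|_2$ and $t_k=\log(\|f\|_2/\|r^k\|_2)$, which lies in $[0,\log(1/\varepsilon))$. Then

$$\|\hat r^k-\hat r^l\|_2\le16\sqrt{1-e^{-2(t_l-t_k)}}\le23\sqrt{t_l-t_k}.$$

For every $\delta\in(0,1)$, the vectors $\hat r^k$ with $t_k$ in a given unit interval can therefore be covered by $O(\delta^{-2})$ balls of radius $\delta$. Let $a$ be a standard Gaussian vector independent of the run. By Dudley's entropy bound [4], the expected maximum of $|\langle a,\hat r^k\rangle|$ over these vectors is at most an absolute constant $C_0$. This maximum is $1$-Lipschitz in $a$, so Gaussian concentration [4] gives, for $z\ge0$,

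$$\mathbb P\Big(\max_{k<\tau}|\langle a,\hat r^k\rangle|\ge C_0+z\Big)\le\big(\log(1/\varepsilon)+1\big)e^{-z^2/2}. \tag{10}$$

*Step 4: false selections.* Fix $j\notin S$ and run the algorithm with column $j$ deleted, using the same stopping rule. Steps 2 and 3 apply to this run, and it is independent of $a_j$.

Suppose the full run first chooses $j$ at a time $k<\tau$. The two runs agree up to that time. By (8), the residual of the run without $j$ then satisfies

$$|\langle a_j,\hat r^k\rangle|\ge(1-6\gamma)\|a_j\|_2/\sqrt s .$$

We have $\|a_j\|_2\ge(1-\gamma)\sqrt m$ except with probability $e^{-\gamma^2m/4}$, which is at most $(s/n)^2$ for large $s$. Apply (10) with $z=(1-7\gamma)\sqrt{m/s}-C_0$. For large $s$ this gives

$$\mathbb P(j\in F_\tau)\le2(n/s)^\eta(s/n)^{1+2\eta}+(s/n)^2 .$$

Hence $\mathbb E|F_\tau|\le3s(s/n)^\eta=o(s)$.

With probability tending to one, then, $|F_\tau|=o(s)$ and neither (b) nor (c) holds at time $\tau$. So (a) holds. Finally, $\|u^\tau-\bar x\|_2\le\|r^\tau\|_2/(1-\gamma)$ and $\|f\|_2\le(1+\gamma)\|\bar x\|_2$. This proves the claim with $C=1/\gamma$. □

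## 4. Comparison to other methods

*Single greedy algorithms.* Sufficient conditions for orthogonal matching pursuit appear in [11, 19, 21], with the bound $2s\log(n-s)$ in [11]. Thresholding of correlations is analyzed in [12], and sufficient phase transitions for several greedy methods are given in [3]. Each of these treats particular algorithms, whereas Theorem 2.3 holds for every rule satisfying (G1) and (G2). Step 3 of Theorem 3.2 plays the part of the Brownian motion argument in [11], which relies on orthogonal residual increments.

*Evidence of hardness.* Gamarnik and Zadik [13] established an overlap gap for binary signals below a small constant multiple of $s\log n$ measurements. Such gaps obstruct local search and Markov chains; see also [7]. Bandeira et al. [2] proved low-degree lower bounds for a related detection problem, with a threshold that approaches $2s\log(n/s)$ for very sparse signals. General first order methods are bounded in [6], for proportional dimensions and a fixed number of iterations.

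These results concern different classes of algorithms from ours. To our knowledge, no earlier work gives a sharp threshold for all greedy selection rules, or matching exponents for their cost below it. Table 1 compares the optimal exponent with two simple strategies.

| $\alpha$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| Exhaustive search | 1 | 1 | 1 | 1 |
| Guess $(1-\alpha+o(1))s$ indices, then minimize $\ell^1$ | 0.75 | 0.5 | 0.25 | 0.1 |
| Optimal greedy search, $\mathcal E(\alpha)$ | 0.403 | 0.153 | 0.034 | 0.005 |

TABLE 1. The exponent $E$ in the cost $(n/s)^{(E+o(1))s}$, for noiseless signals with equal magnitudes.

*Sources of the ideas.* Splitting the support into a revealed part and a hidden part, and studying the resulting information density, is standard in information-theoretic bounds [18]. The potential $\Phi$ is closely related to the first moment curve of [13]. Property (G2) resembles stability of sample compression schemes [5]. The function $\Psi$ is an analogue of Fano's metric for sequential decoding [10], and Theorem 2.4 is in the spirit of the Jacobs–Berlekamp bound for such decoders [14]. A sparse regression problem comes with no tree code, and a search may collect its columns in any order. The deletion argument in Lemma 2.2 is what handles this freedom.

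*Limits of the results.* Our lower bounds are not statements about all algorithms. They do not cover methods with dense iterates, or Markov chains that eventually visit most of the columns. Some restriction is necessary, since lattice reduction recovers noiseless integer signals from very few measurements [20]. Theorem 2.3 remains valid when $n/s$ is bounded, but we do not claim that it is sharp there. Theorem 3.2 concerns the inner iteration of [16] and does not analyze the Bregman loop that removes the bias.

## 5. Conclusion

In the Gaussian regime (2), the optimal size of a greedy search of depth $s(n/s)^{o(1)}$ is $e^{\Delta+o(sL)}$. For the worst noiseless signals, the barrier $\Delta$ is of order $sL$ exactly when $\alpha<1$, which is where $\ell^1$ minimization fails. Below that threshold no choice of sweep pattern avoids the exponential cost, and the search in §3.1 attains the best exponent. Above it, the rule of Li and Osher with a large penalty parameter reaches any fixed accuracy in a number of updates linear in the sparsity.
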